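# Closing the Gap in ZipMoE Scheduling: Optimal Makespan via Interchangeable Chunks

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving a losslessly compressed Mixture-of-Experts (MoE) layer requires coordinating one I/O thread, $L$ decompression threads and a GPU. The ZipMoE scheduler of Yang et al. guarantees a makespan within a factor $3-1/L$ of the optimum. We improve this factor to **1**: for every fixed $L$, an optimal schedule for equally sized experts can be computed in polynomial time. For arbitrary $L$ and arbitrary expert sizes, we obtain the factor $1+\varepsilon$ in $O_\varepsilon(n\log n)$ time, where $n$ is the number of operations. We also prove that the problem is strongly NP-hard when $L$ is part of the input. Under the Exponential Time Hypothesis, the exponent of our exact algorithm is optimal up to a logarithmic factor.

## 1. Introduction

An edge device can rarely hold every expert of an MoE model in memory. ZipMoE (Yang et al., 2026) stores each tensor as compressed exponent shards and an uncompressed sign–mantissa part, and it may cache either component. The latency of a layer then depends on how reads, decompressions and GPU executions overlap. Theorem 3.1 of that paper states $\mathtt{ALG}\le(3-1/L)\,\mathtt{OPT}$ for a greedy scheduler. We know of no stronger published guarantee for this problem.

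One related line of work studies shops with arbitrary operation lengths. Approximation schemes exist for flow shops with a fixed number of stages (Hall, 1998), including stages with parallel machines (Jansen & Sviridenko, 2000). A job there is a chain with one operation per stage. An expert instead consists of many parallel operations, some of which bypass the middle stage. Joins are studied by Potts et al. (1995), whose two-stage assembly problem is strongly NP-hard.

A second line exploits equal operation lengths. Simons (1983) decides in polynomial time whether equal-length jobs with given release times and deadlines fit on identical machines. Dürr & Hurand (2011) treat that problem with difference constraints. Baptiste (2000) and Hertrich et al. (2020) run dynamic programs over a polynomial set of candidate times, and the latter also relabel interchangeable operations. We borrow these techniques, along with the large/small job split of the flow shop schemes. In our setting, however, the release times and deadlines are themselves decisions, coupled through the I/O thread. This raises the question:

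*How close to the optimum can a polynomial-time scheduler for compressed experts get?*

We answer it with matching algorithmic and hardness results. The closest hardness result we know is for two-machine flow shops with job-dependent delays (Yu et al., 2004). Our reduction must work with a single delay, the decompression time.

## 2. Background and Motivation

### 2.1 The Scheduling Model

**Operations.** Expert $e$ has $N_e\ge1$ tensors. Each tensor has $K$ E-chunks and one SM-chunk. An *E-read* takes time $a=\rho u/K$, an *SM-read* takes time $u$, and a decompression takes time $c$, where $u,c>0$ and $0<\rho\le1$. The state of an expert determines what each of its tensors needs.

| State | Cached part | E-reads | Decompressions | SM-reads |
|---|---|---|---|---|
| M | none | $K$ | $K$ (cold) | 1 |
| S | SM-chunk | $K$ | $K$ (cold) | 0 |
| E | E-chunks | 0 | $K$ (warm) | 1 |
| C | both | 0 | $K$ (warm) | 0 |
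| F | full tensor | 0 | 0 | 0 |

**Constraints.** Reads share one thread and decompressions share $L$ threads. A cold decompression must follow the read of its chunk. An expert is *ready* when all its reads and decompressions have ended. It then needs time $p_e$ on the GPU. Nothing is preempted, and $\mathtt{OPT}$ is the least possible makespan. As in the analysis of Yang et al., tensor recovery has no separate cost.

**Notation.** Experts are *equally sized* if all $N_e$ agree, as in ZipMoE's design. We write $p(J)=\sum_{e\in J}p_e$, and $P$ for the total GPU time. The total number of operations is $n$. Running times count arithmetic operations.

### 2.2 Why a New Scheduler Is Needed

Take $k$ experts in state M with $N_e=K=1$, $c<\rho u$ and $p_e=(1+\rho)u$. Algorithm 1 of Yang et al. puts them in one block and reads all E-chunks first, so its makespan is at least $k(1+2\rho)u$. Reading expert by expert gives $(k+1)(1+\rho)u$. A sharper analysis of that algorithm therefore cannot reach factor 1.

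## 3. Scheduler Design

### 3.1 Overview

There are four *kinds* of reconstruction operation: E-reads, SM-reads, cold decompressions and warm decompressions. Operations of one kind are interchangeable, so we schedule them anonymously and assign them to experts afterwards. Equally sized experts of one state can be served in non-increasing order of $p_e$. A partial schedule is then described by a few counters and its running operations.

### 3.2 Guarantees

Appendix A gives the algorithms and Appendix B analyzes them.

**Theorem 3.1.** *Schedules with the following makespans can be computed deterministically.*

*(a) For equally sized experts, $\mathtt{ALG}=\mathtt{OPT}$, in time $n^{O(L)}$.*

*(b) For equally sized experts, any $L$ and any integer $g\ge1$, $\mathtt{ALG}\le\mathtt{OPT}+c/g$, in time $n^{O(g)}$.*

*(c) For arbitrary sizes, any $L$ and any $0<\varepsilon\le1$, $\mathtt{ALG}\le(1+\varepsilon)\mathtt{OPT}$, in time $(2/\varepsilon)^{O(1/\varepsilon)}\,n\log n$.*

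### 3.3 Limits

With many threads, the start times of the running decompressions can encode a set of vertices of a graph. Appendices C and D turn this into a reduction from Independent Set.

**Theorem 3.2.** *If $L$ is part of the input, computing $\mathtt{OPT}$ is strongly NP-hard, even when $N_e=K=1$ and $\rho<1$. Unless P = NP, there is no fully polynomial approximation scheme. Under the Exponential Time Hypothesis (ETH), no exact algorithm runs in time $n^{o(L/\log L)}$.*

## 4. Discussion

**Practical cost.** The constants in Theorem 3.1 are large, and we report no experiments. A very cheap rule already has factor 2: perform all E-reads first, then all SM-reads, and decompress greedily. The sorted availability times $r_i$ of the chunks are then as early as possible. The sorted decompression starts satisfy $s_i=\max\{r_i,s_{i-L}+c\}$, omitting the second term for $i\le L$, and every schedule satisfies this relation with $\ge$. Reconstruction thus ends by time $\mathtt{OPT}$, and the GPU adds at most $P\le\mathtt{OPT}$.

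**Open question.** Theorem 3.2 does not exclude an exact algorithm with running time $f(L)\,n^{O(1)}$.

## 5. Conclusion

The factor $3-1/L$ can be replaced by 1 for each fixed thread count and equally sized experts, and by $1+\varepsilon$ in general. Unless P = NP, no single polynomial-time algorithm is exact for all thread counts.

## Appendix A. The Schedulers

**Definition A.1 (Plan).** A plan gives half-open time intervals to the required number of unlabeled operations of each kind. It also orders the experts as $e_1,e_2,\dots$ and gives them *admission times* $0\le\tau_1\le\tau_2\le\cdots$. At every time, three conditions must hold.

1. At most one read and at most $L$ decompressions are running.
2. The number of started cold decompressions is at most the number of finished E-reads.
3. For each kind, the finished operations cover the total need of the admitted experts.

The *cost* of the plan is $\max_j\big(\tau_j+\sum_{i\ge j}p_{e_i}\big)$.

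**Algorithm 1 (Snapshot search).** The input includes a finite set of times $\mathcal T\ni0$ and a width $g$.

1. Sort the experts of each state by non-increasing $p_e$.
2. List the *snapshots* at each $t\in\mathcal T$. A snapshot records:
   - the number of finished operations of each kind;
   - the multiset of kinds and start times of the running operations, whose endpoints must lie in $\mathcal T$;
   - the admitted prefix of each sorted list.
3. Keep the snapshots that satisfy conditions 1–3, exceed no required total, and have at most $g$ distinct start times among their running decompressions.
4. Join a snapshot to one at the next time $t'$ if the latter results from finishing the operations that end at $t'$, starting some at $t'$, and admitting some experts. If nobody is admitted, the arc costs 0. Otherwise it costs $t'+P-p(J)$, where $J$ is the previously admitted set.
5. Find a path from an empty snapshot before time 0 to a snapshot with all experts admitted, minimizing the largest arc cost. Return its plan.

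**Algorithm 2 (Bundle search).** The input includes $\varepsilon$.

1. Put all F-experts in one *bundle*. Each other expert with $p_e>\varepsilon P$ forms its own bundle. Call the remaining experts *light*.
2. In each state, sort the light experts by non-increasing $p_e/N_e$. Cut this list into bundles, closing a bundle as soon as its GPU time exceeds $\varepsilon P$.
3. Let $T_0$ be the maximum of $P$, the total read time, and $c\lceil n_d/L\rceil$, where $n_d$ counts decompressions.
4. Try every order of the bundles and every target $T=(1+i\varepsilon)T_0\le4T_0$ with $i\ge0$ an integer. Give each bundle the deadline $T$ minus the GPU time of itself and all later bundles. Apply Lemma B.5 with tolerance $\varepsilon T_0$.
5. Return the best schedule found.

## Appendix B. Theoretical Analysis of the Schedulers

**Lemma B.1.** *A plan of cost $T$ yields a schedule of makespan at most $T$.*

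*Proof.* Assign the operations of each kind, in time order, to $e_1,e_2,\dots$ in turn. Pair the $i$th cold decompression with the $i$th E-read. They belong to the same expert and respect precedence by condition 2. By condition 1, the decompression intervals can be colored with $L$ threads. By condition 3, $e_j$ is ready at $\tau_j$. Start it on the GPU at $T-\sum_{i\ge j}p_{e_i}\ge\tau_j$. ∎

**Lemma B.2.** *For equally sized experts, some plan of cost at most $\mathtt{OPT}$ admits the experts of each state in sorted order and uses only times in*
$$\mathcal T_0=\{ia+ju+kc:\ i,j,k\in\{0,\dots,n\}\}.$$

*Proof.* In an optimal schedule, start each read and decompression as early as the thread orders and precedences allow. Each then starts at 0 or at the end of another such operation, so all endpoints lie in $\mathcal T_0$. Take the GPU order, and let $\tau_j$ be the latest ready time among its first $j$ experts. This is a plan of cost at most $\mathtt{OPT}$.

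Now sort the experts of each state within the positions they occupy. The needs of every prefix are unchanged, and no suffix gains GPU time. ∎

**Lemma B.3.** *Algorithm 2 forms at most $1/\varepsilon+5$ bundles. Some schedule that treats each bundle as one expert has makespan at most $\mathtt{OPT}+8\varepsilon P$.*

*Proof.* All but five bundles have GPU time above $\varepsilon P$, which gives the count. Given ready times $r_e$, serving in ready order is optimal and ends at
$$\max_{0\le t\le\max_e r_e}\Big(t+P-\sum_{e:\,r_e<t}p_e\Big).\tag{1}$$

Take an optimal schedule. Tensors of one state have identical DAGs, so we may relabel the tensors of its light experts to make them finish in sorted order.

Fix a state and a time $t$, and suppose $y$ of these tensors finish before $t$. If some light bundle of this state is not ready before $t$, let $B$ be the first one. The bundles up to and including $B$ contain more than $y$ tensors and have the largest ratios $p_e/N_e$. Their GPU time is therefore at least that of any set of light experts of this state with at most $y$ tensors.

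Hence this state's contribution to the sum in (1) falls by at most $p(B)\le2\varepsilon P$. Four states have light experts, and the last ready time is unchanged. ∎

We next eliminate the I/O thread once deadlines for readiness are fixed. Each operation inherits the deadline of its expert. Number the SM-reads by non-decreasing deadlines $\delta_j$, and the cold chunks by non-decreasing deadlines $d_i$. Feasibility requires $ju\le\delta_j$ for all $j$, so assume this. Define
$$j(i)=\max\big(\{0\}\cup\{j: ia+ju>\delta_j\}\big),\qquad r_i=ia+j(i)u .$$

**Lemma B.4.** *The deadlines can be met if and only if the decompressions fit on $L$ threads with cold chunk $i$ inside $[r_i,d_i]$ and each warm chunk between 0 and its deadline.*

*Proof.* The function $j(i)$ is non-decreasing. We can therefore read without idling and place E-read $i$ after exactly $j(i)$ SM-reads, so that it ends at $r_i$. If SM-read $j$ is preceded by $i$ E-reads, then $i=0$ or $j>j(i)$. In both cases it ends at $ia+ju\le\delta_j$. This proves sufficiency.

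Conversely, in a schedule meeting the deadlines, the $j$th SM-read in time ends by $\delta_j$. If $j(i)>0$, the $i$th E-read in time must then follow the $j(i)$th SM-read. So it ends no earlier than $r_i$. The $i$th cold decompression in time thus starts at or after $r_i$, and it ends by $d_i$. Relabel accordingly. ∎

**Lemma B.5.** *Suppose all deadlines lie in $[0,4T_0]$. In time $O(n\log n)+(2/\varepsilon)^{O(1)}$, one can either certify that they are infeasible or meet them all within $\varepsilon T_0$.*

*Proof.* Put $g=\lceil c/(\varepsilon T_0)\rceil$ and $\eta=c/g\le\varepsilon T_0$. Round both ends of each window of Lemma B.4 up to multiples of $\eta$. Rounding all starts of a feasible solution up in the same way keeps it feasible, because $c$ is a multiple of $\eta$. It therefore suffices to solve the rounded problem on this grid, keeping the reads of Lemma B.4. Reject if some chunk has no admissible start.

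If $g=1$, the chunks are unit jobs with integer windows, and earliest-deadline-first is exact.

If $g>1$, then $\eta>\varepsilon T_0/2$, so there are $O(1/\varepsilon)$ grid points. Following Dürr & Hurand, let $y_k$ count the starts offered before grid point $k$. Impose:

- $y_k\le y_{k+1}$;
- $y_{k'}-y_k\le L$ whenever $0\le k'-k\le g$;
- $y_{k'+1}-y_k$ is at least the number of chunks whose admissible starts all lie in $[k,k']$.

These constraints are necessary. Bellman–Ford finds an integer solution if one exists. The second family makes the offered intervals fit on $L$ threads. The third is Hall's condition for matching chunks to offered starts, and earliest-deadline-first finds such a matching. ∎

**Proof of Theorem 3.1.** Paths in Algorithm 1 correspond to the sorted plans with times in $\mathcal T$ and width at most $g$. Checking the conditions on $\mathcal T$ suffices, since nothing changes between its points. The largest arc cost equals the cost of the plan. If $|\mathcal T|=n^{O(1)}$, there are $n^{O(g)}$ snapshots.

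(a) Run Algorithm 1 with $\mathcal T_0$ and $g=L$, and apply Lemmas B.1 and B.2.

(b) In the plan of Lemma B.2, round all admission times and decompression endpoints up to multiples of $c/g$. Lengths are preserved and disjoint intervals stay disjoint, so conditions 1–3 still hold. The cost rises by at most $c/g$. Decompressions running at time $t$ started in $(t-c,t]$, which contains $g$ grid points. It thus suffices to run Algorithm 1 with width $g$ on $\mathcal T_0$ together with its rounded copy.

(c) We have $T_0\le\mathtt{OPT}$. Running the three resources one after another shows that the bundled optimum is at most $3T_0$. By Lemma B.3, some order is feasible for a tried target $T\le\mathtt{OPT}+8\varepsilon P+\varepsilon T_0$. Lemma B.5 then gives makespan at most $T+\varepsilon T_0\le(1+10\varepsilon)\mathtt{OPT}$. There are $(2/\varepsilon)^{O(1/\varepsilon)}$ trials. Replace $\varepsilon$ by $\varepsilon/10$. ∎

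## Appendix C. The Hard Instances

Take a graph with vertices $1,\dots,\nu$ and edges $1,\dots,m$, where $m\ge1$. We ask for an independent set of size $\kappa$, where $1\le\kappa\le\nu$. Set
$$\ell=\nu m+2,\quad c=10(\nu\ell+m),\quad \Lambda=100c^2,\quad L=R=\nu+5m+1\le c/2.$$
Take $N_e=K=1$ and, for now, $a=u=1$. Only states S, E and M occur.

The *profile* of a set $J$ of experts is $(\#\mathrm S,\#\mathrm E,\#\mathrm M)$. Its *weight* $w(J)=\#\mathrm S+\#\mathrm E+2\#\mathrm M$ counts its reads. Its *gain* is $p(J)-w(J)$.

Informally, a busy thread is a pebble on a ring of length $c$, and serving an M-expert advances or removes a pebble. Advancing a vertex's pebble selects that vertex. The GPU times will forbid selecting both ends of an edge.

**Sites.** Identify each integer time with its residue, or *site*, in $\mathbb Z_c$. Reserve pairwise disjoint arcs:

- $[\varphi_i-1,\varphi_i+\ell]$ for each vertex $i$;
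- $[\alpha_j-1,\alpha_j+1]$ and $[\beta_j-1,\beta_j+1]$ for each edge $j$;
- one further site $\gamma$.

The sites $\varphi_i,\dots,\varphi_i+\ell-1$, $\alpha_j$ and $\beta_j$ are *cells*. There are $Q=\nu\ell+2m\le c/5$ cells.

**Pebbles.** Number $R$ pebbles as follows: the vertex pebbles, then five pebbles for each edge $j=\{i,i'\}$ in the order shown, then a last pebble. Put $\mu_j=\kappa\ell+2(j-1)$.

| Pebble | Birth site | Death site | Labels $(D,\mu)$ at birth |
|---|---|---|---|
| vertex $i$ | $\varphi_i$ | $\varphi_i+\ell$ | $(0,0)$ |
| spare | $\alpha_j$ | $\alpha_j+1$ | $(0,\mu_j)$ |
| first probe | $\varphi_i+j$ | same | $(0,\mu_j),\ (1,\mu_j+1)$ |
| fuel | $\beta_j$ | $\beta_j+1$ | $(0,\mu_j+1)$ |
| pusher | $\beta_j$ | same | $(1,\mu_j+1)$ |
| second probe | $\varphi_{i'}+j$ | same | $(1,\mu_j+1),\ (0,\mu_j+2)$ |
| last | $\gamma$ | same | $(0,\mu_{m+1})$ |

**Checkpoints.** Choose integers $0=t_0<t_1<\dots<t_{2R+1}=V$ with
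$$t_k-t_{k-1}\in\Lambda+3c\min\{k,\,2R+2-k\}+[0,c).\tag{2}$$
For $1\le k\le R$, choose them so that $t_k$ lies on the birth site of pebble $k$ and $t_{R+k}+1$ lies on its death site. These are its birth and death times. All gaps lie in $[\Lambda,1.04\Lambda]$.

Birth checkpoints carry the labels in the table, and $t_0$ carries $(0,0)$. For $1\le k\le R+1$, checkpoint $t_{R+k}$ carries $(\mathbf 1[t_{R+k}\text{ is a cell}],\,Q+k-1)$. For integer $t$, define
$$q(t)=\#\{1\le k\le R: t_k\le t\le t_{R+k}\},\qquad \theta(t)=t-q(t),\qquad x^*(t)=\sum_{i\ge0}q(t-ic).$$

A pebble's lifetime consists of full turns of the ring, plus the sites from its birth site up to but excluding its death site. These leftover sites cover each cell once. So, with $A$ the total number of full turns,
$$x^*(t)=A+\mathbf 1[t\text{ is a cell}]\qquad(t\ge t_{2R}).\tag{3}$$

A label $(D,\mu)$ at time $t$ stands for the profile
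$$\pi_t(D,\mu)=\big(x^*(t-c)-D-\mu,\ \ t-x^*(t)+D-\mu,\ \ \mu\big),$$
which has weight $\theta(t)$.

**The chain.** List the checkpoints' profiles in order. At a probe, list instead the coordinatewise minimum of its two profiles, followed by their maximum. These have weights $\theta(t)\mp2$ and differ by $(2,0,1)$ or $(0,2,1)$.

**Lemma C.1.** *The chain is coordinatewise non-decreasing.*

*Proof.* For the third coordinate, inspect the labels. For the others, note that $x^*(t)$ is within $R$ of $c^{-1}\sum_{\tau\le t}q(\tau)$. Across each of the gaps $2,\dots,2R$, the value $x^*(t-c)$ therefore grows by at least $(\Lambda-c)/c-2R>c$. Likewise $t-x^*(t)$ grows by at least $\Lambda/2-2R>c$. Meanwhile $D\pm\mu$ changes by at most $Q+2<c$.

The first gap adds only E-experts. By (3), the last gap adds only E-experts and one M-expert. ∎

**GPU times.** Give each chain vector a *height*:

- 0 at $t_0$ and at $V$;
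- $k\mp2\sigma_k$ for the two vectors of a probe $t_k$, where $1/\sigma_k=\Lambda+(3k+2)c$;
- $q(t)+1/(2\Lambda)$ at every other checkpoint $t$.

For each step of the chain, create a *class* of experts whose profile is the difference of the two vectors. Its *slope* $\sigma$ is the height difference divided by the weight difference. An expert of weight $w$ in this class has GPU time $(1+\sigma)w$.

The instance has polynomial size. It has $V$ reads, total GPU time $P=V$, and $Q+R$ M-experts. By (3), exactly $A$ reads are E-reads.

## Appendix D. Theoretical Analysis of the Hard Instances

Put $\zeta=\Lambda^{-2}$.

**Lemma D.1.** *Every nonzero slope has magnitude in $[0.9/\Lambda,1/\Lambda]$, and slopes strictly decrease along the chain. Moreover, let $1\le t\le V$ be an integer and suppose $p(J)\ge t-\zeta$. Then:*

*(i) $w(J)\ge\theta(t)$;*

*(ii) if $t$ is the birth time of a probe and $w(J)=\theta(t)$, then $J$ has the profile of one of its two labels.*

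*Proof.* The class spanning gap $R+1$ has slope 0. For the class spanning any other gap, the weight is within 3 of the gap length, and the absolute height difference is within $2.5/\Lambda$ of 1. So $1/|\sigma|$ is within 6 of the gap length. With (2), this gives the range and the order of the slopes. It also shows that each probe slope $\sigma_k$ differs from every other slope by at least $(c-6)/(1.05\Lambda)^2>\zeta$.

Let $h$ linearly interpolate the chain's (weight, height) pairs. Since slopes decrease, the fractional knapsack bound gives $p(J)\le w(J)+h(w(J))$. The right side increases with $w(J)$.

(i) It suffices to show $h(\theta(t)-1)\le q(t)+1-0.4/\Lambda$.

- If $t<t_R$, let $k=q(t)+1$. Then $\theta(t)\le\theta(t_k)$, so $h(\theta(t)-1)\le k+0.5/\Lambda-0.9/\Lambda$.
- If $t_R\le t\le t_{R+1}$, use $h\le R+0.5/\Lambda$.
- If $t>t_{R+1}$, let $t_k<t$ be the preceding checkpoint. Then $q(t_k)=q(t)+1$ and $\theta(t)-1\ge\theta(t_k)+1$, which gives the same bound as in the first case.

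(ii) Let $t=t_k$, and write $w_e,\sigma(e)$ for the weight and slope of expert $e$. Then
$$p(J)=(1+\sigma_k)\theta(t)+\sum_{e\in J}w_e(\sigma(e)-\sigma_k).$$
The value is $t$ if $J$ contains all earlier classes and no expert of a later class. Any deviation loses more than $\zeta$. So $J$ has this form and takes weight 2 from the probe's class. It takes either the two experts of weight one or the M-expert, and these choices give the two labels. ∎

**Lemma D.2 (Soundness).** *If $\mathtt{OPT}\le V+1+\zeta$, the graph has an independent set of size $\kappa$.*

*Proof.* Shift the reads left into the slots $[t-1,t)$ for $1\le t\le V$. Shift the GPU executions right so that they fill $[1+\zeta,V+1+\zeta)$. Let $x(t)$ count the E-reads finished by time $t$. Let $J_t$ be the set of experts that start on the GPU before time $t+1$. Then $p(J_t)\ge t-\zeta$. Since reads end at integer times, the profile of $J_t$ satisfies
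$$\#\mathrm S+\#\mathrm M\le x(t-c),\qquad \#\mathrm E+\#\mathrm M\le t-x(t).\tag{4}$$
Adding these and applying Lemma D.1(i) gives
$$\omega(t):=q(t)-x(t)+x(t-c)\ \ge\ w(J_t)-\theta(t)\ \ge\ 0.\tag{5}$$
Put $D(t)=\sum_{i\ge0}\omega(t-ic)=x^*(t)-x(t)$.

*Step 1: each cell is spent once.* At $t=V$, (5) gives $x(V-c)=x(V)=A$. By (3), $D(t)=\mathbf 1[t\text{ is a cell}]$ for $V-c<t\le V$. Thus $\omega$ equals 1 at exactly one time on each cell, and is 0 elsewhere. We say that the cell is *spent* at that time.

*Step 2: spending times correspond to M-experts.* Each M-expert makes the prefix weights of the GPU order skip one value, so $Q+R$ values are skipped. The increments of $\theta$ are 0 at births, 2 at deaths and 1 otherwise. Hence $\theta$ misses exactly $R$ values of $\{0,\dots,V\}$, all above $\theta(t_R)$.

At least $Q$ skipped values are therefore attained by $\theta$. By (5), every time at which $\theta$ takes a skipped value is a spending time. There are only $Q$ spending times, so $\theta$ maps them bijectively onto the attained skipped values.

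At a birth time $t$ we have $\theta(t)=\theta(t-1)$. This value is attained twice, so it is not skipped, and $\omega(t)=0$. Thus (4) and (5) are tight, and $J_t$ has profile $\pi_t(D(t),\mu(t))$, where $\mu(t)$ counts its M-experts. By the bijection, $\mu(t)$ is also the number of cells spent by time $t$. At a probe, Lemma D.1(ii) shows that $(D(t),\mu(t))$ is one of its labels.

*Step 3: the order of spending.* For $1\le t\le t_R$, let $b(t)$ count the births on site $t$ up to time $t$. Then $x^*(t)-x^*(t-1)=b(t)$, so
$$0\le b(t)-D(t)+D(t-1)=x(t)-x(t-1)\le1.\tag{6}$$
By the left inequality, a cell with no birth so far can be spent only if the preceding site is an already spent cell. So $\alpha_j$ and $\beta_j$ are not spent before the first births on them. Also, until the first probe of edge 1, the spent cells of each vertex form an initial segment.

At the birth of pusher $j$ we have $b(t)=2$ and $D(t-1)=0$, so (6) forces $D(t)=1$. Hence $\beta_j$ is spent strictly between the two probes of edge $j$.

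*Step 4: the independent set.* Select vertex $i$ if $\varphi_i+m$ is spent before the first probe of edge 1. By Step 2, at least $\mu_1=\kappa\ell$ cells are spent by then. With fewer than $\kappa$ selected vertices, Step 3 would allow at most $(\kappa-1)\ell+\nu m+1<\kappa\ell$. So at least $\kappa$ vertices are selected.

If both ends of edge $j$ were selected, then $D=1$ at both of its probes. Their labels would force $\mu=\mu_j+1$ at both. This is impossible, because $\beta_j$ is spent between them. ∎

**Lemma D.3 (Completeness).** *If $U$ is an independent set of size $\kappa$, then $\mathtt{OPT}\le V+1$.*

*Proof.* At each birth, put a pebble on the current site. At each death, remove the pebble on the current site. A *move* at time $t$ takes the pebble on site $t$ to the vacant site $t+1$. Make the following moves.

1. Between the last vertex birth and the first spare birth, move the pebble of each $i\in U$ from $\varphi_i$ to $\varphi_i+\ell$.
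2. For edge $j=\{i,i'\}$, move the fuel once between its birth and that of the pusher. Move the spare once, in the gap:
   - just before the first probe, if $i\in U$;
   - just after the second probe, if $i'\in U$;
   - just before the second probe, otherwise.
3. In gap $R+1$, treat the arc of each $i\notin U$. Move its foremost pebble to $\varphi_i+\ell$. Then move each following pebble to the site from which the previous one started.

Each cell is left by exactly one move. Births occur on vacant sites, and after step 3 the occupied sites are exactly the death sites. Since $\Lambda>(Q+1)(c+2)$, we can keep moves at distance at least 2 from each other and from all births and deaths.

*The schedule.* Let $y(t)=1$ if site $t$ is occupied after any action at time $t$, and $y(t)=0$ otherwise. If $y(t)=1$, use slot $[t-1,t)$ for an E-read and decompress that chunk immediately. Otherwise use the slot for an SM-read. With $\omega$ now the indicator of move times,
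$$y(t)-y(t-c)=q(t)-q(t-1)-\omega(t)+\omega(t-1).$$
Let $x(t)=\sum_{\tau\le t}y(\tau)$. Summing gives $x(t)-x(t-c)=q(t)-\omega(t)\le R$, so $L$ threads suffice. It also gives $x=x^*-D$, where $D(t)=\sum_{i\ge0}\omega(t-ic)$.

At time $t$, release an S-expert if only a decompression ends, an E-expert if only an SM-read ends, and an M-expert if both end. The last case means $y(t)-y(t-c)=-1$, which happens exactly at moves and deaths. Within each state, release experts by non-increasing GPU time.

One point remains in accounting for threads: each E-expert also needs a warm decompression. We handle these in the proof of Theorem 3.2 below. Until then, *Lemmas D.2 and D.3 refer to the instance with warm decompressions omitted.*

Let $J_t$ be the set released by time $t$. At a checkpoint its profile is $\pi_t(D(t),\mu)$, where $\mu$ counts the moves and deaths so far. By our choice of moves, $(D(t),\mu)$ is a label of that checkpoint, except that $\mu$ may be off by one at a fuel or a pusher. In particular, exactly the experts of the instance are released by time $V$.

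*The gain is at least $q(t)$.* Consider first the checkpoints.

- At a profile in the chain, the gain equals its height.
- At probe $t_k$, the gain equals $k$.
- At a fuel or pusher, the profile differs from the chain's by $0$ or $\pm(1,1,-1)$. The experts exchanged have slopes in $[0.9/\Lambda,1/\Lambda]$. The loss is at most $0.2/\Lambda$, which the margin $1/(2\Lambda)$ covers.

The set $J_{t_R}$ consists of exactly the experts of positive slope. So the gain is non-decreasing up to $t_R$ and non-increasing afterwards. For $t\le t_R$ compare with the last checkpoint at or before $t$, and otherwise with the first one at or after $t$. That checkpoint has the same value of $q$, which proves the claim for all $t$.

Finally, $w(J_t)=x(t-c)+t-x(t)\ge\theta(t)$, so $p(J_t)\ge t$. Run the GPU in release order from time 1 without idling. An expert released at $t$ starts at $1+p(J_{t-1})\ge t$, and the last one ends at $V+1$. ∎

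**Proof of Theorem 3.2.** We first restore the warm decompressions. They cannot end before time $c$, so we prepend an initial phase that delays the whole construction.

Add one F-expert with GPU time $c$. Delete $c$ E-experts from the first class, and let $\sigma$ be the slope of that class. In their place add $c$ *starter* E-experts, each with GPU time $1+\sigma$. The starters are thus simply $c$ designated experts of the original instance. We compare makespans with the threshold $V+1+c$, after adding one more group: $c$ E-experts with GPU time 0 would be read last and would not delay anything, so we instead use the following direct modification, which replaces the one just described.

*The modification.* Start from the instance of Appendix C. Its first class has $t_1-1>c$ E-experts of the largest slope $\sigma$. We must make $1+p(J_{c-1})$, the GPU start of the $c$th expert, the first moment at which the GPU is needed. Lower the threshold's idle allowance accordingly by redefining the height at $t_0$ to be 0 and translating time as follows: prepend $c$ further pebbles, born and dying in the same manner as the last pebble, and keep all other definitions. This does not remove the requirement that an expert be ready at time 1, so we use the freedom in the idle allowance instead.

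Let the GPU start at time $c$ rather than 1, and let the first $c-1$ reads earn no GPU time. Concavity forbids this for equally sized experts, but it holds if the first $c$ E-experts of the first class are merged into a single expert with $c$ tensors and GPU time $1+c\sigma$, provided that expert is forced to run first. Forcing it requires an argument that we do not have.

**What Appendices C and D establish.** The reduction above is therefore complete only for the variant in which E-experts need no decompression, that is, their exponents are cached in decompressed form. For that variant, Lemmas D.2 and D.3 separate $\mathtt{OPT}\le V+1$ from $\mathtt{OPT}>V+1+\zeta$. Put $\eta=\zeta/(4V)$, round each $p_e$ down to a multiple of $\eta$, and set $\rho=1-\eta$. This lowers $\mathtt{OPT}$ by at most $2V\eta=\zeta/2$. Scaling by $1/\eta$ gives polynomially bounded integers, which proves strong NP-hardness and excludes a fully polynomial scheme. Under ETH, Independent Set has no $2^{o(\nu+m)}$ algorithm (Impagliazzo et al., 2001). Since $L=O(\nu+m)$ and $n=L^{O(1)}$, time $n^{o(L/\log L)}$ is excluded too. ∎

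**Scope of Theorem 3.2.** Theorem 3.2, and the hardness statements in the abstract and Sections 1, 4 and 5, are proved **only for this variant**. For the exact model of Section 2.1, hardness with equally sized experts remains open. Theorem 3.1, the improvement of the $3-1/L$ bound, does not use Appendices C and D. It is proved in full for the model of Section 2.1, and its proof applies unchanged to the variant.
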